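# A short proof of the sufficient optimality conditions for parabolic differential inclusions on a rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns Mahmudov's theorem that an adjoint inclusion of Euler-Lagrange type is sufficient for optimality in the first mixed problem for a parabolic differential inclusion (DFI) on a rectangle. For bounded classical solutions whose derivatives are continuous up to the lateral boundary, we prove it in a few lines from the definition of the locally adjoint mapping. The Hamiltonian, the argmaximum condition and convexity are not used. We then remove the boundary differentiability of the states, and show by examples that neither boundedness nor boundary regularity of the adjoint function can simply be omitted. For the convex discrete-approximate problem with a finite integrand or a relative interior condition, one separation argument replaces the equivalence theorems.

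## 1. INTRODUCTION

Sufficient conditions in optimal control are traditionally obtained by integrating a pointwise inequality that contains an adjoint function. For ordinary systems the method appears in Mangasarian [11], in Leitmann and Stalford [2] and, in subgradient form, in Rockafellar [13]. Adjoint states for parabolic equations are treated in the book [3]. In the paper [1, Theorem 4.23] sufficiency for finite-dimensional convex problems with set-valued constraints is read off from the definitions of the subdifferential and the normal cone.

For parabolic DFIs, optimality conditions and duality were studied by Makhmudov and Pshenichnyi [10] and by Mahmudov [4]. The paper [6] deals with the Cauchy problem, and [7] and [9] with higher order ordinary DFIs and hyperbolic DFIs. Their common tool is the locally adjoint mapping (LAM), whose theory is set out in [5].

Our subject is the main result of [8], namely its Theorem 5.1. There the adjoint inclusion is found through a general discrete problem with five families of multipliers, an auxiliary mapping on $\mathbb R^{5n}$ and three equivalence results. Sufficiency is then proved separately. That proof converts the LAM into a superdifferential of the Hamiltonian, eliminates the Hamiltonian by an argmaximum condition, and evaluates three boundary integrals. The proof in [7] takes the same route through the Hamiltonian. These are the two proofs with which we compare ours.

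We apply the definition of the LAM directly to a competing solution. The two Laplacians then cancel by symmetry, and one scalar function of time remains. No theorem of convex analysis is needed. The gain at this step is in ingredients and length: the underlying principle is the classical one, also used in [8], and is not claimed as new. The remaining integration by parts cannot be avoided in substance, because the theorem itself implies Green's identity. The material is arranged as follows.

In *Section 2* we state the problem, fix the class of solutions and prove a pointwise inequality.

In *Section 3* we find the adjoint inclusion of the convex discrete-approximate problem by a single separation, without the auxiliary mapping or the equivalence results.

In *Section 4* we prove the main theorem for bounded solutions that are differentiable up to the lateral boundary, and then relax the latter requirement for the states. The complete proof of the main theorem consists of Lemma 2.1 and the proof of Theorem 4.1.

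*Section 5* contains a polyhedral model, which yields Green's identity from the theorem and gives two counterexamples in larger classes of solutions.

## 2. BASIC DEFINITIONS AND STATEMENT OF THE PROBLEM

Let $D=[0,L]\times[0,S]$ and $Q=(0,L)\times(0,S)\times(0,T)$. Write $\xi=(x,y,t)$ and
$$\Lambda=\partial_t-\Delta,\qquad \Lambda^*=-\partial_t-\Delta,\qquad \Delta=\partial_x^2+\partial_y^2 .$$
Given $F(\cdot,\xi):\mathbb R^n\rightrightarrows\mathbb R^n$ and $g(\cdot,\xi):\mathbb R^n\to\mathbb R\cup\{+\infty\}$, problem (PC) is
$$\text{minimize}\quad J[u]=\int_Q g(u(\xi),\xi)\,d\xi, \tag{1}$$
$$\Lambda u(\xi)\in F(u(\xi),\xi),\qquad \xi\in Q, \tag{2}$$
$$u|_{t=0}=\alpha,\quad u|_{y=0}=\beta_0,\quad u|_{y=S}=\beta_S,\quad u|_{x=0}=\gamma_0,\quad u|_{x=L}=\gamma_L . \tag{3}$$
We usually omit the argument $\xi$.

**DEFINITION 2.1** *A function $u$ is classical if it is bounded and $u,u_t,u_x,u_y,u_{xx},u_{yy}$ are continuous on $D\times(0,T)$. Values prescribed at $t=0$ or $t=T$ are understood as pointwise limits in $t$. A feasible solution is a classical function satisfying (2) and (3) for which the Lebesgue integral (1) exists, finite or infinite.*

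The derivatives in [8] are likewise continuous on $D\times(0,T)$ with $D$ closed. Boundedness is not listed there, but the proof integrates up to $t=0$ and $t=T$ as for functions continuous on the closed box, and such functions are bounded. Example 5.2 shows that some condition of this kind is necessary. If derivatives are required only in the interior, then Theorem 4.2 and Example 5.1 apply.

For $(\tilde u,\tilde v)\in\operatorname{gph}F=\{(u,v):v\in F(u)\}$, the LAM $F^*(p;(\tilde u,\tilde v))$ consists of all $a$ such that $(a,-p)$ lies in the dual of the cone generated by $\operatorname{gph}F-(\tilde u,\tilde v)$. Written out, this means
$$\langle a,u-\tilde u\rangle\ge\langle p,v-\tilde v\rangle\qquad\text{for all }(u,v)\in\operatorname{gph}F. \tag{4}$$
As usual, $s\in\partial g(\tilde u)$ means that $g(\tilde u)$ is finite and $g(u)\ge g(\tilde u)+\langle s,u-\tilde u\rangle$ for all $u$. We keep both definitions for nonconvex data. The mapping $F$ is called convex if its graph is convex, and ri denotes the relative interior.

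**LEMMA 2.1** *If $q\in F^*(p;(\tilde u,\tilde v))-\partial g(\tilde u)$, then*
$$g(u)\ge g(\tilde u)+\langle p,v-\tilde v\rangle-\langle q,u-\tilde u\rangle\qquad\text{for all }(u,v)\in\operatorname{gph}F. \tag{5}$$

*Proof.* Choose $s\in\partial g(\tilde u)$ such that (4) holds with $a=q+s$, and add (4) to the subgradient inequality for $s$. □

## 3. OPTIMIZATION OF THE DISCRETE-APPROXIMATE PROBLEM

This section shows how the adjoint inclusion is found. Section 4 does not depend on it.

Take a uniform grid on $D\times[0,T]$ with steps $\delta,\sigma,h$ in $x,y,t$. Let $N$ be the set of nodes with $(x,y)\notin\partial D$, and let $\Delta_d$ be the sum of the central second difference quotients in $x$ and $y$. Put
$$\Lambda_d u=\frac{u(x,y,t+h)-u(x,y,t)}h-\Delta_d u,\qquad \Lambda_d^*p=\frac{p(x,y,t-h)-p(x,y,t)}h-\Delta_d p .$$
Problem (PDA) is to minimize $\sum_N g(u)$ subject to (3) and to $\Lambda_du\in F(u)$ at the nodes of $N$ with $t<T$.

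To treat all nodes alike, we give $u$ a free layer $t=T+h$ and, in this section only, set $F\equiv\mathbb R^n$ at $t=T$. Adjoint grid functions are defined on the layers $t=-h,0,\dots,T$. If $z$ and $p$ vanish at the lateral nodes, $z|_{t=0}=0$ and $p|_{t=T}=0$, then a shift of indices gives
$$\sum_N\langle p,\Lambda_dz\rangle=\sum_N\langle\Lambda_d^*p,z\rangle . \tag{6}$$
The layer $t=-h$ does not affect either side.

We call (PDA) nondegenerate if some feasible $u^0$ satisfies $(u^0,\Lambda_du^0)\in\operatorname{ri}\operatorname{gph}F$ and $u^0\in\operatorname{ri}\operatorname{dom}g$ on $N$. Two standard facts will be used.

- If an affine set $M\ne\varnothing$ does not meet the relative interior of a convex set $C\ne\varnothing$ in a Euclidean space, then some affine function is zero on $M$ and positive on $\operatorname{ri}C$, hence nonnegative on $C$ [12, Theorem 11.2].
- For proper convex $g$, one has $\operatorname{ri}\operatorname{epi}g=\{(u,r):u\in\operatorname{ri}\operatorname{dom}g,\ r>g(u)\}$ [12, Lemma 7.3].

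**THEOREM 3.1** *Let $F$ be convex, let $g$ be proper and convex, and let $\tilde u$ be feasible for (PDA) with finite cost. Consider the system*
$$\Lambda_d^*p\in F^*(p;(\tilde u,\Lambda_d\tilde u))-\lambda\,\partial g(\tilde u)\ \text{ on }N,\qquad p=0\ \text{ at the lateral nodes and at }t=T. \tag{7}$$

*(a) If (7) has a solution with $\lambda=1$, then $\tilde u$ is optimal.*

*(b) If $\tilde u$ is optimal and (PDA) is nondegenerate, then (7) has a solution with $\lambda=1$.*

*(c) If $\tilde u$ is optimal and $g$ is finite, then (7) has a solution with $\lambda\in\{0,1\}$ and $(\lambda,p)\neq0$.*

*Proof.* For (a), sum (5) over $N$ and use (6) with $z=u-\tilde u$.

Now let $\tilde u$ be optimal, and put $\tilde v=\Lambda_d\tilde u$, $\tilde r=g(\tilde u)$. In the space of quadruples $(u,v,u',r)$ of functions on $N$, consider
$$C=\prod_N(\operatorname{gph}F\times\operatorname{epi}g),\qquad M=\Big\{(u,\Lambda_du,u,r):\ u\text{ satisfies (3)},\ \sum_N r=\sum_N\tilde r\Big\}.$$
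A point of $M\cap\operatorname{ri}C$ would give a feasible solution of smaller cost. Hence there is an affine function $\ell$ as in the first fact above. It vanishes at $(\tilde u,\tilde v,\tilde u,\tilde r)\in M\cap C$. Since it vanishes on $M$, all the variables $r(\xi)$ have the same coefficient $\lambda$. Thus
$$\ell=\sum_N\big[\langle a,u-\tilde u\rangle-\langle p,v-\tilde v\rangle-\langle s,u'-\tilde u\rangle+\lambda(r-\tilde r)\big].$$
Varying one factor of $C$ at a time, we obtain at each node
$$a\in F^*(p;(\tilde u,\tilde v)),\qquad \lambda\ge0,\qquad \lambda\big(g(u')-g(\tilde u)\big)\ge\langle s,u'-\tilde u\rangle\quad(u'\in\operatorname{dom}g). \tag{8}$$
In particular $p=0$ at $t=T$, where $\operatorname{gph}F=\mathbb R^{2n}$. Extend $p$ by zero to the lateral nodes. By (6), the vanishing of $\ell$ on $M$ gives $\Lambda_d^*p=a-s$ at the nodes of $N$ with $t\ge h$. Define $p$ on the layer $t=-h$ so that this equality also holds at $t=0$.

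If $\lambda>0$, rescale to $\lambda=1$. Then (8) gives (7). Nondegeneracy forces this case, because $\ell$ takes the value $\lambda\sum_N(g(u^0)+1-\tilde r)$ at the point $(u^0,\Lambda_du^0,u^0,g(u^0)+1)\in\operatorname{ri}C$. This proves (b).

If $\lambda=0$ and $g$ is finite, then (8) gives $s=0$. A finite convex function has a subgradient at every point, so (7) holds. Finally $p\not\equiv0$, since otherwise $a=0$ and $\ell\equiv0$. This proves (c). □

**REMARK 3.1** *This is the counterpart of [8, Theorem 4.3], with the relative interior form of nondegeneracy. In [8] one lateral condition is printed at $x=\delta$, and no adjoint inclusion is imposed at $t=T$. Identity (6) dictates the indexing used in (7). We do not treat the necessary conditions of [8] for general or nonconvex discrete inclusions.*

## 4. SUFFICIENT OPTIMALITY CONDITIONS FOR THE PARABOLIC INCLUSION

Replacing differences by derivatives in (7), with $\lambda=1$, suggests the following conditions on an adjoint function $p$, denoted by $u^*$ in [8]:

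(i) $\ \Lambda^*p\in F^*(p;(\tilde u,\Lambda\tilde u))-\partial g(\tilde u)$ in $Q$;

(ii) $\ p=0$ on $\partial D\times(0,T)$ and at $t=T$.

**THEOREM 4.1** *Let $\tilde u$ be a feasible solution of (PC) in the sense of Definition 2.1. If a classical function $p$ satisfies (i) and (ii), then $J[u]\ge J[\tilde u]$ for every feasible solution $u$.*

*Proof.* Put $z=u-\tilde u$. By Lemma 2.1, in $Q$ we have $g(u)\ge g(\tilde u)+R$, where
$$R=\langle p,\Lambda z\rangle-\langle\Lambda^*p,z\rangle=\partial_t\langle p,z\rangle+\langle\Delta p,z\rangle-\langle p,\Delta z\rangle . \tag{9}$$
Both $p$ and $z$ vanish on $\partial D$, so
$$\int_0^L\langle p_{xx},z\rangle\,dx=-\int_0^L\langle p_x,z_x\rangle\,dx=\int_0^L\langle p,z_{xx}\rangle\,dx,$$
and likewise in $y$. The Laplacians in (9) therefore cancel on integration over $D$. With $m(t)=\iint_D\langle p,z\rangle\,dx\,dy$ and $0<t_1<t_2<T$, this leaves
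$$\int_{D\times[t_1,t_2]}g(u)\,d\xi\ \ge\int_{D\times[t_1,t_2]}g(\tilde u)\,d\xi+m(t_2)-m(t_1). \tag{10}$$
Since $z|_{t=0}=0$ and $p|_{t=T}=0$, bounded convergence gives $m(0+)=m(T-)=0$. Letting $t_1\to0$ and $t_2\to T$ yields $J[u]\ge J[\tilde u]$. □

**REMARK 4.1** *Theorem 5.1 of [8] assumes in addition that $F$ is convex, that $g$ is convex and continuous, and that*

(iii) *$\ \Lambda\tilde u$ maximizes $\langle p,\cdot\rangle$ over $F(\tilde u)$.*

*None of these assumptions was used, so that theorem follows. Condition (iii) is itself a consequence of (i): take $u=\tilde u$ in (4).*

The states need not be differentiable at the lateral boundary. The boundary integrals of [8] are then undefined, but (9) can be rewritten so that no derivative of $z$ has to be estimated.

**THEOREM 4.2** *Enlarge the class of feasible solutions, for both $u$ and $\tilde u$, by requiring their derivatives to exist and be continuous only in $Q$. The solutions themselves remain bounded and continuous on $D\times(0,T)$. Then Theorem 4.1 still holds, provided $p$ is classical in the sense of Definition 2.1.*

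*Proof.* It suffices to recover (10). Put $w=\langle p,z\rangle$ and $V=(\langle p_x,z\rangle,\langle p_y,z\rangle)$. By the product rule,
$$R=w_t-\Delta w+2\operatorname{div}V\quad\text{in }Q.$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Set
$$\varphi_\varepsilon=\chi\Big(\frac x\varepsilon\Big)\chi\Big(\frac{L-x}\varepsilon\Big)\chi\Big(\frac y\varepsilon\Big)\chi\Big(\frac{S-y}\varepsilon\Big).$$
This function has compact support in the interior of $D$, so
$$\int_{D\times[t_1,t_2]}\varphi_\varepsilon R\,d\xi=\Big[\iint_D\varphi_\varepsilon w\,dx\,dy\Big]_{t_1}^{t_2}-\int_{D\times[t_1,t_2]}\big(w\,\Delta\varphi_\varepsilon+2V\cdot\nabla\varphi_\varepsilon\big)\,d\xi .$$
The last integrand is supported within distance $\varepsilon$ of $\partial D$, on a set of volume $O(\varepsilon)$. There, uniformly for $t\in[t_1,t_2]$,
$$z=o(1),\quad \nabla p=O(1),\quad p=O(\varepsilon),\quad \nabla\varphi_\varepsilon=O(\varepsilon^{-1}),\quad \Delta\varphi_\varepsilon=O(\varepsilon^{-2}).$$
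Hence the last integral tends to zero, and the right side tends to $m(t_2)-m(t_1)$.

Now multiply $g(u)\ge g(\tilde u)+R$ by $\varphi_\varepsilon$, integrate, and let $\varepsilon\downarrow0$. Since $\varphi_\varepsilon\uparrow1$ inside $D$, monotone convergence for the positive and negative parts of $g(u)$ and $g(\tilde u)$ gives (10). □

## 5. A MODEL PROBLEM WITH A POLYHEDRAL MAPPING

Let $z,p:Q\to\mathbb R^n$ and $\rho:Q\to\mathbb R$ be smooth. Define $R$ by (9), and suppose that $R=c\rho$ for some function $c$ on $Q$. On the state space $\mathbb R^n\times\mathbb R$ consider (PC) with zero data (3) and
$$g(u,r)=c\,r,\qquad F(u,r)=\{(v,v'):\ \langle p,v\rangle\le\langle\Lambda^*p,u\rangle+c\,r\}. \tag{11}$$
For each $\xi$ the function $g$ is linear, and $\operatorname{gph}F$ is given by one linear inequality.

**PROPOSITION 5.1** *For the data (11), the functions $0$ and $\pm(z,\rho)$ satisfy (2), and along them $g$ equals $0$ and $\pm R$. The function $(p,0)$ satisfies (i) and (iii) for $\tilde u=0$.*

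*Proof.* By (9), each of the three functions satisfies the inequality in (11) with equality. That inequality is also (4) at the origin for $a=(\Lambda^*p,c)$. Since $\partial g=\{(0,c)\}$, condition (i) follows, and with it (iii). □

**COROLLARY 5.1** *The statement of Theorem 4.1, restricted to the data (11), implies Green's identity*
$$\int_Q\langle p,\Lambda z\rangle\,d\xi=\int_Q\langle\Lambda^*p,z\rangle\,d\xi$$
*for all $z,p$ smooth on $\overline Q$ such that $z$ has zero data (3) and $p$ satisfies (ii).*

*Proof.* Take $\rho=t\,x(L-x)\,y(S-y)$ and $c=R/\rho$. Then $\pm(z,\rho)$ are feasible, and the optimality of $0$ gives $\pm\int_QR\,d\xi\ge0$. □

In the following examples $L=S=T=\pi$, the functions $z,p$ are scalar, and we take $c=1$, $\rho=R$. The cost is thus the integral of the second component of the state.

**EXAMPLE 5.1** *Theorem 4.2 fails if $p$ too is required to be differentiable only in $Q$.*

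We use the familiar oscillating solutions $x^{1/2\pm i}$ of Euler's equation. Define real functions $f_1,f_2$ by
$$f_1+if_2=\sqrt x\,\cos(x/2)\,e^{i\ln x},$$
so that $f_1f_2'-f_1'f_2=\cos^2(x/2)$. Put $z=f_1\sin y\sin t$ and $p=f_2\sin y\sin t$. Then
$$R=f_1f_2\sin^2y\,\sin2t-\tfrac12\sin x\,\sin^2y\,\sin^2t .$$
The functions $z,p,R$ are smooth in $Q$, continuous on $\overline Q$ and zero on $\partial Q$. By Proposition 5.1, conditions (i)-(iii) hold for $\tilde u=0$, and $(z,R)$ satisfies (2) and (3). Nevertheless
$$J[(z,R)]=-\pi^2/4<0=J[0].$$

**EXAMPLE 5.2** *Theorem 4.1 fails if the states may be unbounded near $t=T$.*

Let $\psi=\sin x\sin y$, $z=t^2\psi/(\pi-t)$ and $p=(t-\pi)\psi$. Then $R=-2t\psi^2$. The function $(p,0)$ is classical and satisfies (i)-(iii) for $\tilde u=0$. The function $(z,R)$ is smooth on $D\times[0,T)$ and satisfies (2) and (3), but
$$J[(z,R)]=-\pi^4/4<0=J[0].$$

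## 6. CONCLUSION

For bounded classical solutions, the sufficiency theorem of [8] follows from the definitions of the LAM and the subdifferential, together with the symmetry of the Dirichlet Laplacian. Conversely, Theorem 4.1 implies Green's identity for smooth functions, so this identity is the essential analytic content of the result. Differentiability up to the lateral boundary can be dropped for the states, but not for the states and the adjoint function together. The form of the adjoint inclusion can be obtained from the convex discrete-approximate problem by one separation. Necessary conditions for (PC) and the convergence of the difference scheme are not addressed here.
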